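# Smallest polaroids and the shape of the master equality polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract**

The columns of the $m$-row master equality polyhedron (MEP) are the integer points of the cube $[-n,n]^m$. Dash, Fukasawa and Günlük separate over it using a *polaroid*, a polyhedron of valid inequalities that contains all nontrivial facets. Their polaroids have $O(n^4)$ inequalities for two rows and $O(n^{12})$ for three. We ask how small a polaroid can be if arbitrary inequalities are allowed, and whether it helps to replace the cube by a dilate $nB$ of another origin-symmetric convex body.

For fixed $B$, large $n$ and a worst-case right-hand side, we show that a smallest polaroid without auxiliary variables has $\Theta(n^{m\tau(B)})$ inequalities, where $\tau(B)$ is the number of terms needed for subadditivity to imply validity. Thus the exponents 4 and 12 are optimal for the cube. With three rows, the Euclidean ball needs only three-term subadditivity and has exponent 9, and no symmetric convex body does better. In general, $\tau(B)^{1/m}$ equals $\sqrt m$ times the outer volume ratio of $B$, up to absolute constant factors.

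## 1 Introduction

Gomory [10] described the nontrivial facets of master group polyhedra by two-term subadditivity conditions, which suffice for any number of rows. Dash, Fukasawa and Günlük [7, 8] introduced the *master equality polyhedron* (MEP), in which the congruences become equations and the columns range over a cube. They found that two terms suffice for two rows, that three rows need four terms, and that the number of terms grows at least exponentially with the number of rows.

The cube is only one possible choice. Call $B\subset\mathbb R^m$ a *shape* if it is compact, convex, full-dimensional and satisfies $B=-B$. Let $I=nB\cap\mathbb Z^m$, and for nonzero $r\in I$ define

$$K^B(n,r)=\operatorname{conv}\Big\{x\in\mathbb Z^I:\ \sum_{i\in I} i\,x_i=r,\ x\ge 0\Big\}.$$

For $B=[-1,1]^m$ this is the polyhedron $K^m(n,r)$ of [8]. The data of any $m$-row integer program lie in $nB$ for some $n$, and a change of shape alters the required $n$ only by a constant factor.

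Separation over the MEP is carried out in [8] by linear programming over a *polaroid*, a polyhedron that contains the coefficient vectors of all nontrivial facets and contains only valid inequalities. We write $\operatorname{size}(B,n,r)$ for the least number of inequalities describing such a set in $\mathbb R^I$ (Definition 2.2). The lower bounds in [8] concern systems made of all subadditivity conditions with a given number of terms. They leave open whether other inequalities, or another shape, could give much smaller polaroids.

Our answers use the following parameter. A collection of $t\ge2$ vectors of $B$, with repetitions allowed, is *minimal* if its sum lies in $B$ but no subcollection with between $2$ and $t-1$ members has its sum in $B$. Let $\tau(B)$ be the largest size of a minimal collection, and write $\tau(m)$ when $B$ is the cube. It is shown in [8] that $\tau(2)=2$ and $\tau(3)=4$.

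**Theorem 1.1** *For every shape $B\subset\mathbb R^m$ there are constants $c,C>0$ and a nonzero $r^B\in\mathbb Z^m$ such that, for all sufficiently large $n$,*

$$\operatorname{size}(B,n,r)\le Cn^{m\tau(B)}\ \text{ for every } r,\qquad \operatorname{size}(B,n,r^B)\ge c\,n^{m\tau(B)}.$$

*If $B$ is the cube, the lower bound holds for every nonzero $r$ with components in $[0,\varepsilon n]$, where $\varepsilon>0$ depends only on $m$.*

So for such right-hand sides, the polaroids of [8] are optimal up to a constant factor. For three rows, however, the cube is not the best shape.

**Theorem 1.2** *Every shape in $\mathbb R^m$ with $m\ge3$ has $\tau(B)\ge3$. The Euclidean ball in $\mathbb R^3$ has $\tau(B)=3$.*

For many rows the answer is governed by the *outer volume ratio* $\operatorname{ovr}(B)=(\operatorname{vol}U/\operatorname{vol}B)^{1/m}$, where $U$ is the ellipsoid of least volume containing $B$.

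**Theorem 1.3** *There are absolute constants $c,C>0$ such that every shape $B\subset\mathbb R^m$ satisfies*

$$\big(c\sqrt m\,\operatorname{ovr}(B)\big)^m\le\tau(B)\le\big(C\sqrt m\,\operatorname{ovr}(B)\big)^m .$$

As $\operatorname{ovr}(B)\ge1$, every shape needs at least $(c\sqrt m)^m$ terms.

The closest earlier work is by Buchin, Matoušek, Moser and Pálvölgyi [5]. They proved $\tau(m)<4(2m)^m$, and $\tau(m)\ge(cm)^{m/2}$ when $m$ is a power of two, and conjectured that the lower bound is close to the truth. The upper bound in Theorem 1.3 is their pigeonhole argument with a better Steinitz-type estimate. The recent Euclidean Steinitz theorem [14] supplies such an estimate, and is used in this way for Davenport constants in [12]. We need only a weaker form, which follows from [13]. The new part of Theorem 1.3 is the lower bound for every shape. Ambrus, Bárány and Grinberg [1] study small subset sums in general norms, and their Theorem 6 gives $\tau(B)=2$ in the plane. We know of no earlier lower bound on the size of arbitrary polaroids.

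Section 2 collects basic facts. Theorem 1.1 is proved in Section 3, Theorem 1.2 in Section 4, and Theorem 1.3 in Section 5.

## 2 Preliminaries

### 2.1 Facets and polaroids

We write $\|\cdot\|$ for the norm with unit ball $B$, $e_j$ for a unit vector, and $f_i$ for the unit vector of $\mathbb R^I$ indexed by $i$. Let $I_r=\{i\in I: r-i\in I\}$. An integer point $x$ of $K^B(n,r)$ is a *solution*, and we also view it as a collection with $x_i$ copies of each $i$.

A vector $\pi\in\mathbb R^I$ satisfies *$k$-term subadditivity* if

$$\pi_{i_1}+\dots+\pi_{i_l}\ge\pi_{i_1+\dots+i_l}\qquad\text{whenever } 2\le l\le k \text{ and } i_1,\dots,i_l,\ i_1+\dots+i_l\in I .$$

As $I=-I$, the all-ones vector satisfies $\sum_i i\,x_i=0$. Hence the affine hull of $K^B(n,r)$ is given by its $m$ defining equations. A facet is *nontrivial* if it lies in no hyperplane $x_i=0$. The argument of [8, Lemma 2.4] applies to every shape, and we recall the part we need.

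**Lemma 2.1** *If $\pi x\ge\eta$ defines a nontrivial facet of $K^B(n,r)$, then $\eta=\pi_r$ and $\pi$ satisfies $k$-term subadditivity for all $k$.*

**Proof.** For each $i\in I$ the facet contains a solution $x$ with $x_i\ge1$. Replacing one copy of $i$ by a collection with sum $i$ gives another solution, which proves subadditivity. For $i=r$, the solutions $2x-f_r$ and $f_r$ give $\eta\ge\pi_r\ge\eta$. ∎

We call $\pi$ *valid* if $\pi x\ge\pi_r$ for all solutions $x$, a *facet vector* if this inequality defines a nontrivial facet, and *linear* if $\pi_i$ is a linear function of $i$. A homogeneous version of a polaroid lets us avoid choosing a normalization for each shape.

**Definition 2.2** *A* polaroid cone *for $K^B(n,r)$ is a polyhedral cone of valid vectors that contains all facet vectors and all linear vectors. We let $\operatorname{size}(B,n,r)$ be the least number of inequalities in a linear description of a polaroid cone in the variables $\pi_i$, $i\in I$. Equations are allowed and are not counted.*

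For the cube and $r\ge0$, a polaroid in the sense of [8] is normalized by $\pi_r=1$ and $\pi_{-ne_d}=0$ for $d=1,\dots,m$. Adding these equations to a polaroid cone gives a polaroid.

Conversely, suppose a nonempty polaroid is given by the normalization and a system $Q\pi\ge b$. For any $\pi$, let $\pi'$ be the unique vector that differs from $\pi$ by a linear vector and vanishes at every $-ne_d$. By [8, Lemma 2.5], $\pi'_r>0$ for every facet vector. Therefore $\{\pi:\pi'_r\ge0,\ Q\pi'\ge\pi'_r b\}$ is a polaroid cone, with any further equations homogenized in the same way. The two notions of size thus differ by at most one.

Some vectors cannot be left out of any polaroid cone.

**Lemma 2.3** *Let $\pi$ be valid. If every $i\in I$ occurs in a solution $x$ with $\pi x=\pi_r$, then $\pi$ belongs to every polaroid cone.*

**Proof.** The minimum of $\pi x$ over $K^B(n,r)$ is $\pi_r$. An optimal dual solution writes $\pi$ as the sum of a nonnegative combination of facet vectors, a linear vector, and a vector $\mu\ge0$ of multipliers for $x\ge0$. By complementary slackness, $\mu=0$. ∎

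### 2.2 Minimal collections

Any collection of at least two vectors of $B$ with sum in $B$ contains a minimal collection. The number $\tau(B)$ is finite by Lemma 5.2, whose proof does not use Sections 3 and 4.

**Observation 2.4** *Let $(v_1,\dots,v_t)$ be minimal and let $v_0=-(v_1+\dots+v_t)$. Then no subcollection of $(v_0,\dots,v_t)$ with between $2$ and $t-1$ members has its sum in $B$.*

**Proof.** If the subcollection contains $v_0$, pass to its complement. This also has between $2$ and $t-1$ members, and has the opposite sum. ∎

We call $(v_0,\dots,v_t)$ the *completion* of the minimal collection.

**Lemma 2.5** *If $w_0,\dots,w_s\in B$ have the origin in their convex hull, then some minimal collection consists of copies of these vectors.*

**Proof.** Let $\sum_j\lambda_jw_j=0$ be a convex combination. By Dirichlet's approximation theorem, there is an integer $q\ge3$ such that each $q\lambda_j$ is within $1/(s+2)$ of an integer $z_j$. Then $z\ge0$, $\sum_j z_j\ge2$ and $\sum_jz_jw_j\in B$. The collection with $z_j$ copies of $w_j$ contains a minimal one. ∎

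**Lemma 2.6** *The $\tau(B)$-term subadditivity conditions define a polaroid cone.*

**Proof.** Facet vectors and linear vectors satisfy these conditions. Let $\pi$ satisfy them. A solution with at least two members contains a minimal collection. Replacing that collection by its sum gives a shorter solution and does not increase $\pi x$. Repeating this leads to $f_r$, so $\pi$ is valid. ∎

There are $O(|I|^{\tau(B)})$ such conditions, which proves the upper bound in Theorem 1.1.

## 3 Lower bounds for arbitrary polaroids

We construct many invalid vectors such that the midpoint of any two satisfies Lemma 2.3. No inequality of a polaroid cone can then cut off two of them. This is the hiding set argument of Kaibel and Weltge [11].

Like the vector in [8, Lemma 6.1], our vectors equal $1/2$ in most components. The main difficulty is to make all of them tight on the same solutions, including solutions that cover

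$$J=I\setminus I_r .$$

Fix a linear function $\ell$ with $\max_B\ell=1$ and a number $\delta\in(0,1)$. We assume that

$$0<\|r\|\le\varepsilon n\qquad\text{and}\qquad \ell(i)\le(1-\delta)n\quad\text{for all } i\in J. \tag{1}$$

Here $\varepsilon>0$ will be chosen in terms of $B,\ell,\delta$, and $n$ is sufficiently large. Let $t=\tau(B)$ and $k=t+1\ge3$.

### 3.1 Generic solutions

Take the completion of a minimal collection of size $t$ and shrink it slightly. We obtain interior points $p_0,\dots,p_t$ of $B$ with sum zero, such that every sum of between $2$ and $k-2$ of them lies outside $B$.

Next, let $B'=\{p\in B:\ell(p)\le1-\delta\}$ and fix an interior point $q$ of $B$ with $\ell(q)>1-\delta$. For $p\in B'$, the vector $\alpha=(q-p)/2$ satisfies $\|\alpha\|<1$, $\ell(\alpha)>0$ and $\|p+\alpha\|<1$. By compactness, finitely many such vectors $\alpha_1,\dots,\alpha_s$ serve all of $B'$. We can therefore fix $\gamma>0$ such that

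$$\|p_j\|\le1-2k\gamma,\qquad \Big\|\sum_{j\in S}p_j\Big\|\ge1+2k\gamma\quad(2\le|S|\le k-2),$$

$$\|\alpha_h\|\le1-2\gamma,\qquad\ell(\alpha_h)\ge2\gamma,\qquad\min_h\|p+\alpha_h\|\le1-2\gamma\quad(p\in B').$$

Let $\varepsilon\le\gamma$. Choose integer vectors

$$v_j\in np_j+\gamma nB\quad(1\le j\le t),\qquad a_h\in n\alpha_h+\gamma nB\quad(1\le h\le s), \tag{2}$$

and put $v_0=r-v_1-\dots-v_t$. Then $\|v_0-np_0\|\le k\gamma n$, and the triangle inequality gives two properties.

- **(P1)** Each $v_j$ lies in $I$, and no sum of between $2$ and $k-2$ members of $(v_0,\dots,v_t)$ lies in $I$.
- **(P2)** Each $a_h$ lies in $I$ and has $\ell(a_h)\ge\gamma n$. For each $i\in J$ there is an index $h(i)$ with $i+a_{h(i)}\in I_r$.

Let $V=[v_0,\dots,v_t]$, $A=[a_1,\dots,a_s]$ and $M=(k+2)/\gamma$. Applying $\ell$ shows that, for $y\in\mathbb Z_+^k$ and $z\in\mathbb Z_+^s$,

$$\|y\|_1\le k\ \text{ and }\ \|Vy+Az\|\le2n\quad\Longrightarrow\quad\|z\|_1\le M. \tag{3}$$

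Let $Z=J\cup(r-J)\cup\{0,r\}$.

**Definition 3.1** *The pair $(V,A)$ is* generic *if, for all $y\in\mathbb Z_+^k$ and $z\in\mathbb Z^s$ with $\|y\|_1\le k$ and $\|z\|_1\le M+1$, the relation $Vy+Az\in Z$ implies $z=0$ and $y\in\{\mathbf 0,\mathbf 1\}$.*

**Lemma 3.2** *If $\varepsilon$ is small enough and $n$ is large enough, at least half of the choices in (2) are generic.*

**Proof.** Choose the vectors in (2) independently and uniformly. For large $n$, each has at least $\frac12(\gamma n)^m\operatorname{vol}B$ possible values. Since $J\subseteq nB\setminus(1-\varepsilon)nB$, we also have $|Z|\le3m\varepsilon n^m\operatorname{vol}B$ for large $n$. Now

$$Vy+Az=y_0r+\sum_{j=1}^t(y_j-y_0)v_j+\sum_{h=1}^sz_ha_h .$$

Unless $z=0$ and $y\in\{\mathbf 0,\mathbf 1\}$, some random vector has a nonzero coefficient here. Conditioning on the others shows that $Vy+Az\in Z$ has probability at most $6m\varepsilon\gamma^{-m}$. The number of pairs $(y,z)$ does not depend on $n$ or $\varepsilon$, so a union bound completes the proof. ∎

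Fix $A$ so that $(V,A)$ is generic for at least half of the choices of $V$. Each such $V$ gives a solution $x=\sum_jf_{v_j}$, and each solution arises at most $k!$ times. The set $X$ of these solutions therefore satisfies

$$|X|\ge c\,n^{mt} \tag{4}$$

for some $c=c(B,\ell,\delta)>0$. For each $x\in X$ we fix one such $V$.

### 3.2 Vectors that cut off a single solution

For $i\in I$, define a solution containing $i$ by

$$\xi^i=\begin{cases}f_i+f_{r-i}& i\in I_r,\\ f_i+f_{a_{h(i)}}+f_{r-i-a_{h(i)}}& i\in J.\end{cases}$$

These solutions do not depend on $V$. Given $x\in X$ and $w\in\mathbb Z^m$, let

$$g(w)=\min\Big\{\frac{\|y\|_1}{k+1}:\ w=Vy+Az,\ y\in\mathbb Z_+^k,\ z\in\mathbb Z_+^s\Big\},$$

with $g(w)=\infty$ if there is no such representation. The function $g$ is subadditive. Call $w$ *cheap* if $g(w)<1/2$, that is, if it has a representation with $\|y\|_1\le k/2$. Define $\pi^x\in\mathbb R^I$ by

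$$\pi^x_i=\begin{cases}g(i)&\text{if } i\text{ is cheap},\\ 1-g(r-i)&\text{if } r-i\text{ is cheap},\\ 1/2&\text{otherwise.}\end{cases}$$

Define $\pi^0$ in the same way, but allowing only $y=0$ in the definition of $g$. It does not depend on $x$.

**Lemma 3.3** *The vectors $\pi^0$ and $\pi^x$, $x\in X$, are well defined and have the following properties.*

1. *Each satisfies $\pi_{\mathbf 0}=0$, $\pi_r=1$ and $\pi\xi^i=1$ for all $i\in I$.*
2. *The vector $\pi^0$ is valid. Any solution $\xi$ with $\pi^x\xi<1$ equals $x$ plus a multiple of $f_{\mathbf 0}$.*
3. *For $x\in X$ we have $x_{\mathbf 0}=0$, $\pi^xx=k/(k+1)$ and $\pi^0x=k/2$.*

**Proof.** We treat $\pi^x$ and $\pi^0$ together. Each time genericity is used, the bound on $\|z\|_1$ comes from (3).

**Claim:** *Let $w^1,\dots,w^l$ be cheap vectors with sum $r$ and $\sum_jg(w^j)<1$. Then $w^j=Vy^j$, where $\|y^j\|_1\le k/2$ and $\sum_jy^j=\mathbf 1$. Moreover, $\|y^j\|_1\le1$ whenever $w^j\in I$.*

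Take optimal representations $w^j=Vy^j+Az^j$. Their sum represents $r\in Z$, and $\sum_j\|y^j\|_1\le k$. As $r\neq0$, genericity gives $\sum_jz^j=0$ and $\sum_jy^j=\mathbf 1$. In particular, each $y^j$ is a 0-1 vector. If $2\le\|y^j\|_1\le k/2$, then $\|y^j\|_1\le k-2$, and so $w^j\notin I$ by (P1). This proves the claim. For $\pi^0$ all $y^j$ vanish, so the hypothesis of the claim can never hold.

If $i\in I$ and both $i$ and $r-i$ were cheap, the claim would give $k\le1+k/2$, contradicting $k\ge3$. So the vectors are well defined.

*Part 1.* The definition gives $\pi_{\mathbf 0}=\pi_{a_h}=0$, $\pi_r=1$, and $\pi_i+\pi_{r-i}=1$ for $i\in I_r$. Now let $i\in J$, $h=h(i)$ and $\chi\in\{0,1\}$.

If $i+\chi a_h=Vy+Az$ is cheap, then $Vy+A(z-\chi e_h)=i\in Z$. If $r-i-\chi a_h=Vy+Az$ is cheap, then $Vy+A(z+\chi e_h)=r-i\in Z$. In both cases genericity forces $i\in\{0,r\}\subseteq I_r$, a contradiction. Hence $\pi_i=\pi_{r-i-a_h}=1/2$, and $\pi\xi^i=1$.

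*Part 2.* Suppose $\pi\xi<1$. All coefficients are nonnegative, and those of vectors that are not cheap are at least $1/2$. So at most one member of $\xi$, counted with multiplicity, is not cheap.

Suppose there is such a member $u$. The coefficients of the other members add up to some $\kappa<1/2$. By subadditivity $g(r-u)\le\kappa$, so $\pi_u\ge1-\kappa$ and $\pi\xi\ge1$, a contradiction. Thus all members are cheap and the claim applies. This is impossible for $\pi^0$. For $\pi^x$ it shows that the nonzero members of $\xi$ are those of $(v_0,\dots,v_t)$.

*Part 3.* Genericity rules out $v_j-Az=0$ and $v_j+Az=r$ for $z\in\mathbb Z^s_+$. Hence $v_j\ne0$, $\pi^x_{v_j}=1/(k+1)$ and $\pi^0_{v_j}=1/2$. ∎

### 3.3 Counting inequalities

**Theorem 3.4** *There are $\varepsilon,c>0$, depending only on $B,\ell,\delta$, such that $\operatorname{size}(B,n,r)\ge c\,n^{m\tau(B)}$ for all sufficiently large $n$ and all $r$ satisfying (1).*

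**Proof.** Define $\theta\in(0,1)$ by $(1-\theta)/(k+1)=\theta(k-2)$, and let $\beta=\theta(k-2)/2>0$. For $x\in X$ put $\rho^x=(1-\theta)\pi^x+\theta\pi^0$. By Lemma 3.3, for distinct $x,x'\in X$,

$$\rho^xx=1-\beta,\qquad\rho^{x'}x\ge1+\beta .$$

Also $\rho^x_{\mathbf 0}=0$, $\rho^x_r=1$, and $\rho^x\xi\ge1$ for every solution $\xi$ that is not $x$ plus a multiple of $f_{\mathbf 0}$. Hence $\rho^x$ is invalid, but $(\rho^x+\rho^{x'})/2$ is valid. This midpoint is tight on every $\xi^i$, so by Lemma 2.3 it lies in every polaroid cone $T$.

Take any description of $T$. For large $n$ we have $|X|\ge3$, so each $\rho^x$ is an affine combination of three midpoints and satisfies all the equations. Being invalid, it violates one of the inequalities. No inequality is violated by both $\rho^x$ and $\rho^{x'}$, since their midpoint satisfies it. So there are at least $|X|$ inequalities, and (4) applies. ∎

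**Proof of Theorem 1.1.** It remains to verify (1). For the cube and $r\ge0$, every $i\in J$ has a component $i_d<r_d-n\le0$. So we may take $\ell(p)=\frac1m\sum_dp_d$ and $\delta=1/(2m)$.

For general $B$, let $b$ be a point of $B$ of largest Euclidean length, and let $\ell(p)=p^Tb/b^Tb$. Then $b$ is the only maximizer of $\ell$ over $B$. So there is a $\delta$ such that $p\in B$ and $\ell(p)>1-\delta$ imply $\|p-b\|\le1/2$.

Choose a nonzero $r^B\in\mathbb Z^m$ and $\lambda>0$ with $\|b-\lambda r^B\|\le1/2$. For $p$ as above we have $p-\lambda r^B\in B$, and so $p-r^B/n\in B$ once $n\ge1/\lambda$. Thus every $i\in I$ with $\ell(i)>(1-\delta)n$ lies in $I_{r^B}$, and (1) holds for large $n$. ∎

Two thresholds are defined for the cube in [8]. The number $k^*(m)$ is the least $k$ for which $k$-term subadditivity implies validity. The number $k^{**}(m)$ is the least such $k$ when the normalization and the equations $\pi_i+\pi_{r-i}=\pi_r$, $i\in I_r$, are also imposed. Clearly $k^{**}(m)\le k^*(m)\le\tau(m)$.

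**Corollary 3.5** *For a shape $B$, $k$-term subadditivity implies validity for all $n$ and $r$ if and only if $k\ge\tau(B)$. For the cube, $k^{**}(m)=k^*(m)=\tau(m)$.*

**Proof.** Sufficiency is Lemma 2.6. If some $k<\tau(B)$ sufficed, with or without the additional equations, we would obtain descriptions with $O(n^{mk})$ inequalities. This contradicts Theorem 1.1. ∎

## 4 The best shape for $m=2,3$

For $m\le2$ every shape has $\tau(B)=2$ [1], and the reason is short. Suppose a minimal collection had $t\ge3$ members. By Carathéodory's theorem, three members of its completion satisfy $w_1+\lambda_2w_2+\lambda_3w_3=0$ with $1\ge\lambda_2\ge\lambda_3\ge0$. Then $\|w_1+w_2\|\le1-\lambda_2+\lambda_3\le1$, contrary to Observation 2.4.

### 4.1 Two terms never suffice for three rows

We use a theorem of Ewald, Larman and Rogers [9]: the directions of the line segments in the boundary of a convex body form a set of measure zero on the sphere.

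**Lemma 4.1** *Every shape $B\subset\mathbb R^3$ contains vectors $w_0,\dots,w_3$ that have the origin in their convex hull and satisfy $w_i+w_j\notin B$ for all $i,j$, including $i=j$.*

**Proof.** Choose $\zeta$ with $\|\zeta\|=1$ that is parallel to no segment in the boundary of $B$. Let $\bar B$ be the projection of $B$ along $\zeta$ onto a complementary plane. For $u\in\bar B$, let $\phi(u)$ be the length of the interval $\{\lambda:u+\lambda\zeta\in B\}$.

The function $\phi$ is even, concave and upper semicontinuous, and $\phi(0)=2$. By the choice of $\zeta$ it vanishes on the boundary of $\bar B$, and hence it is continuous. So $P=\{u:\phi(u)\ge1/2\}$ is a planar shape, and $\phi=1/2$ on its boundary.

There are boundary points $u_1,u_2,u_3$ of $P$ with sum zero. Indeed, as $u_2$ moves along the boundary from $u_1$ to $-u_1$, the $P$-norm of $u_1+u_2$ goes from $2$ to $0$, and so it takes the value $1$.

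The chords of $B$ over $u_1,u_2,u_3$ each have length $1/2$. The sum of their upper endpoints and the sum of their lower endpoints are multiples of $\zeta$ that differ by $\frac32\zeta$. For one of these two triples, say $w_1,w_2,w_3$, we therefore have

$$w_1+w_2+w_3=\omega\zeta\qquad\text{with }|\omega|\ge3/4 .$$

Let $w_0=-\operatorname{sign}(\omega)\zeta$. Then the origin lies in the convex hull of the four vectors. All four have norm one, so $2w_j\notin B$.

For $j\ge1$ and $|\lambda|>1/2$ we have $w_j+\lambda\zeta\notin B$. This gives $w_0+w_j\notin B$. It also gives $w_1+w_2=-(w_3-\omega\zeta)\notin B$, and likewise for the other two pairs. ∎

### 4.2 Three terms suffice for the ball

**Lemma 4.2** *If four vectors of the Euclidean unit ball have the origin in their convex hull, then two or three of them have their sum in the ball.*

**Proof.** Label the vectors so that $w_0+\sum_{j=1}^3\lambda_jw_j=0$ with $0\le\lambda_j\le1$. Suppose that $u+\sum_{j=1}^3\mu_jw_j=0$, where $\mu_j\ge0$ and $\mu=\sum_j\mu_j\le2$. Then some $u+w_j$ with $j\ge1$ lies in the ball. This is clear if $\mu=0$, and otherwise it follows from

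$$\sum_j\mu_j\|u+w_j\|_2^2=(\mu-2)\|u\|_2^2+\sum_j\mu_j\|w_j\|_2^2\le\mu .$$

**Case 1:** $\sum_j\lambda_j\le2$. Take $u=w_0$ and $\mu_j=\lambda_j$. Then $u+w_j$ is a sum of two of the vectors.

**Case 2:** $\sum_j\lambda_j>2$. Take $u=-(w_0+\dots+w_3)$ and $\mu_j=1-\lambda_j$. Then $-(u+w_j)$ is a sum of three of the vectors. ∎

**Proof of Theorem 1.2.** Apply Lemma 4.1 to a three-dimensional central section of $B$. The minimal collection given by Lemma 2.5 then has at least three members.

Now suppose the ball in $\mathbb R^3$ had a minimal collection with $t\ge4$. By Carathéodory's theorem, four members of its completion would have the origin in their convex hull. Lemma 4.2 would then contradict Observation 2.4. ∎

**Corollary 4.3** *For three rows and a worst-case right-hand side, the smallest polaroid cone has $\Theta(n^{12})$ inequalities for the cube, $\Theta(n^9)$ for the Euclidean ball, and $\Omega(n^9)$ for every fixed shape.*

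The polyhedron $K^3(n,r)$ is a face of the MEP of the ball of radius $2n$. For large $n$ and small $r$, the larger polyhedron thus has a smaller polaroid than its face.

## 5 The number of terms for many rows

Both $\tau(B)$ and $\operatorname{ovr}(B)$ are invariant under invertible linear maps. We use the theorems of John and Brunn, and the bound $(2\pi e/d)^{d/2}$ on the volume of the $d$-dimensional Euclidean unit ball; see [3].

### 5.1 The upper bound

Kulkarni, Reis and Rothvoss [13, Theorem 1] prove that any sequence in the Euclidean unit ball has random signs for which every signed prefix sum $R$ satisfies $\mathbb E\exp((w^TR)^2/100)\le2$ for all unit vectors $w$. In particular, $\mathbb E\|R\|_2^2\le100m$. We combine this with Chobanyan's rearrangement [6].

**Lemma 5.1** *Any $k$ vectors in the Euclidean unit ball of $\mathbb R^m$ with sum zero can be ordered so that their partial sums satisfy $\sum_{j=1}^k\|S_j\|_2^2\le100mk$.*

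**Proof.** Take an order minimizing $\Phi=(\sum_j\|S_j\|_2^2)^{1/2}$. By [13] there are signs $\sigma_j$ whose signed prefix sums satisfy $\sum_j\|R_j\|_2^2\le100mk$. Form a new order by listing the vectors with positive sign in their old order, followed by the others in reverse.

If $\sigma_j=1$, the new partial sum ending with the $j$th vector is $(R_j+S_j)/2$. If $\sigma_j=-1$, the new partial sum just before the $j$th vector is $(R_j-S_j)/2$. This accounts for all new partial sums of length $1,\dots,k-1$. By minimality and the triangle inequality, $\Phi\le(10\sqrt{mk}+\Phi)/2$. ∎

**Lemma 5.2** *Every shape satisfies $\tau(B)<6\,(32\sqrt m\,\operatorname{ovr}(B))^m$.*

**Proof.** Assume that $U$ is the Euclidean unit ball. Order the $k=t+1$ members of the completion of a minimal collection as in Lemma 5.1. At least $k/2$ partial sums have $\|S_j\|_2\le15\sqrt m$, and for these $S_j+\frac12B\subseteq16\sqrt m\,U$.

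By Observation 2.4, the sets $S_j+\frac12B$ and $S_l+\frac12B$ are disjoint unless $j$ and $l$ are equal or adjacent modulo $k$. So no point lies in more than three of them, and

$$\tfrac k2\,2^{-m}\operatorname{vol}B\le3\,(16\sqrt m)^m\operatorname{vol}U .\qquad∎$$

### 5.2 The lower bound

Let $D=\max\{|\det(b_1,\dots,b_m)|:b_1,\dots,b_m\in B\}$. We look for $m+1$ vectors of $B$ that have no short integer combination in $B$, apart from the trivial ones.

Random points of $B$ are suitable for the shortest combinations, an idea used for pairs by Arias-de-Reyna, Ball and Villa [2]. For long combinations we use a first-moment count of Minkowski–Hlawka type, which needs a large determinant. Moving the random points a little towards a basis attaining $D$ gives both properties.

We use the following inequality of Bobkov and Chistyakov [4, Theorem 1]. If $\mathcal M(Y)$ denotes the essential supremum of the density of $Y$, then independent random vectors in $\mathbb R^m$ satisfy

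$$\mathcal M(Y_1+\dots+Y_l)^{-2/m}\ge\frac1e\sum_{j=1}^l\mathcal M(Y_j)^{-2/m}. \tag{5}$$

**Lemma 5.3** *There is an absolute constant $m_0$ such that every shape in dimension $m\ge m_0$ satisfies $\tau(B)>D/(2\cdot700^m\operatorname{vol}B)$.*

**Proof.** Scale so that $\operatorname{vol}B=1$, and put $N=D/(2\cdot700^m)$. Let $b_1,\dots,b_m$ attain $D$, and let $b_0=0$. Take independent uniform points $u_0,\dots,u_m$ of $B$ and set

$$w_j=0.05\,b_j+0.95\,u_j\in B,\qquad W=[w_0,\dots,w_m],\qquad\Delta=|\det(w_1,\dots,w_m)| .$$

**Claim 1:** *With probability at least $1-2^{-m}$, we have $\Delta\ge320^{-m}D$.*

Start with the columns $0.05\,b_j$, whose determinant has absolute value $\Delta_0=20^{-m}D$, and replace them by the $w_j$ one at a time. Given the earlier steps, step $j$ multiplies the absolute value of the determinant by $|1+Y|$, where $Y$ is a nonzero linear function of $u_j$.

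By Brunn's theorem, the density of $Y$ is even and nonincreasing on $[0,\infty)$. So for $0<\eta<1$,

$$\Pr(|1+Y|\le\eta)\le\frac12\cdot\frac{2\eta}{1+\eta}\le\eta .$$

It follows that $\mathbb E|1+Y|^{-1/2}\le1+\int_1^\infty\lambda^{-2}d\lambda=2$. Hence $\mathbb E(\Delta_0/\Delta)^{1/2}\le2^m$, and Markov's inequality at the level $4^m$ proves the claim.

**Claim 2:** *With probability $1-o(1)$ as $m\to\infty$, uniformly in $B$, no $z\in\mathbb Z^{m+1}$ with $\sqrt2\le\|z\|_2\le400^m$ has $Wz\in B$.*

Let $u$ be another independent uniform point of $B$. Then $\Pr(Wz\in B)$ is the value at the origin of the continuous density of $Wz-u$. By (5),

$$\Pr(Wz\in B)\le\Big(\frac e{1+0.9\|z\|_2^2}\Big)^{m/2}\le\min\Big\{0.98,\ \frac4{\|z\|_2^2}\Big\}^{m/2}.$$

The number of $z$ with $\|z\|_2^2\le L$ is at most $(2m+3)^L$, because $\|z\|_1\le\|z\|_2^2$. For $L\ge m+1$ it is also at most $(40L/(m+1))^{(m+1)/2}$, because the unit cubes centered at these points lie in a ball of radius $\frac32\sqrt L$. We sum the probabilities over three ranges.

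- The range $2\le\|z\|_2^2\le\sqrt m$ contributes at most $(2m+3)^{\sqrt m}\,0.98^{m/2}$.
- The range $\sqrt m<\|z\|_2^2\le m+1$ contributes at most $40^{(m+1)/2}(4/\sqrt m)^{m/2}$.
- The rest is covered by $O(m)$ ranges $L<\|z\|_2^2\le2L$ with $m+1\le L\le400^{2m}$. Each contributes at most
$$\Big(\frac{80L}{m+1}\Big)^{(m+1)/2}\Big(\frac4L\Big)^{m/2}\le9\cdot400^m\Big(\frac{320}m\Big)^{m/2}.$$

All three totals tend to zero, which proves the claim.

**Claim 3:** *Fix $w_1,\dots,w_m$ with $\Delta\ge320^{-m}D$. With probability at least $1/2$ over $w_0$, no $z\in\mathbb Z^{m+1}$ with $m\le|z_0|\le N$ has $Wz\in B$.*

Let $\Lambda$ be the lattice generated by $w_1,\dots,w_m$, and let $h=|z_0|\ge m\ge2$. If $Wz\in B$, then $hw_0$ lies in a translate of $B$ by a point of $\Lambda\cap(h+1)B$. A fundamental cell of $\Lambda$ lies in $\frac m2B$, so the number of these points is at most

$$(h+1+m/2)^m/\Delta\le(2h)^m/\Delta .$$

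As $hw_0$ is uniform in $0.95hB$, the probability for a given $h$ is at most $(2/0.95)^m/\Delta\le700^m/D$. Summing over $h\le N$ proves the claim.

For large $m$, some choice of $W$ satisfies the conclusions of all three claims. Let $z\in\mathbb Z^{m+1}$ satisfy $\|z\|_1\ge2$ and $Wz\in B$. If $|z_0|<m$, then $\sum_{j\ge1}z_jw_j\in mB$, and Cramer's rule gives

$$|z_j|\le mD/\Delta\le m\,320^m\qquad(j=1,\dots,m).$$

For large $m$ this implies $\|z\|_2\le400^m$, contrary to Claim 2. So $|z_0|\ge m$, and Claim 3 gives $|z_0|>N$.

This property is unaffected by changing the signs of some $w_j$. As $m+1$ vectors are linearly dependent, we can choose the signs so that the origin lies in their convex hull. The minimal collection of Lemma 2.5 then has more than $N$ members. ∎

**Proof of Theorem 1.3.** The upper bound is Lemma 5.2. For the lower bound, assume that $U$ is the Euclidean unit ball. By John's theorem, the identity matrix equals $\sum_jc_jq_jq_j^T$ for some $q_j\in B$ and $c_j>0$ with $\sum_jc_j=m$. The Cauchy–Binet formula gives $1\le D^2m^m/m!\le D^2e^m$. Therefore

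$$\frac D{\operatorname{vol}B}\ge\frac{e^{-m/2}\operatorname{ovr}(B)^m}{\operatorname{vol}U}\ge\Big(\frac{\sqrt m\,\operatorname{ovr}(B)}7\Big)^m,$$

and Lemma 5.3 settles the case $m\ge m_0$. For $m<m_0$ it suffices to decrease $c$, since $\tau(B)\ge2$ and $\operatorname{ovr}(B)\le\sqrt m$. ∎

The outer volume ratio of the unit ball of the $\ell_p$ norm is of order $m^{\max\{0,\,1/p-1/2\}}$, which gives the following.

**Corollary 5.4** *For the unit ball of the $\ell_p$ norm, $1\le p\le\infty$, we have $\tau(B)^{1/m}=\Theta(m^{\max\{1/2,\,1/p\}})$. In particular, $k^*(m)=k^{**}(m)=(\Theta(m))^{m/2}$.*

## 6 Conclusions

For a fixed shape and a worst-case right-hand side, subadditivity conditions give a polaroid of optimal size up to a constant factor. The exponent $m\tau(B)$ can therefore be lowered only by changing the shape or by adding variables. Changing the shape has no effect for two rows. For three rows it lowers the exponent from 12 to 9, and no further. For many rows it can improve on the exponent $m^{m/2}2^{O(m)}$ of the cube by at most a factor $2^{O(m)}$, while the cross-polytope raises it to $m^{m}2^{O(m)}$.

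Our lower bound on polaroids uses right-hand sides that are small relative to $n$, and we have not determined the smallest size when $r$ is close to the boundary of $nB$. We also do not know the least value of $\tau(B)$ for any $m\ge4$, or whether the Euclidean ball attains it.
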